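\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\topic}[1]{\medskip\noindent\textbullet\quad\textbf{#1}\par\smallskip}

\title{A Short Proof Of Consistency And Asymptotic Normality\\ In The Dual Cox Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cancer patients who respond to a therapy and those who do not may follow different survival models. The Dual Cox model of Chen, Hu and
Zhou gives each subgroup its own Cox model, with membership recorded in one arm of the trial. Their main theorem states that the
estimated effect parameters are consistent and asymptotically normal.

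We give a short proof of this theorem for the estimator that their proof analyzes, the maximizer of the complete-data partial
likelihood. A partial likelihood ratio has expectation one, and by the law of large numbers its logarithm has nearly constant
curvature. These two facts determine the limiting moment generating function of the score. No central limit theorem, stochastic
integral or approximation of the score by independent terms is needed. The covariates may be unbounded, and consistency holds almost
surely.

The theorem is also presented in the original paper as a property of estimators computed from the observed data. We show that in this
sense it is false. In an example satisfying all the regularity conditions, the maximizer of the observed-data likelihood is
inconsistent, and no observed-data estimator has the stated limit law at all parameter values.
\end{abstract}

\section{Introduction}

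\subsection{Medical Research Background}

A targeted drug or an immunotherapy often helps only some of the patients who receive it. Survival curves may then cross, and a single
hazard ratio describes the trial poorly. It is natural to model responders and non-responders separately. The obstacle is that response
to the experimental drug is seen only in patients who were given that drug.

\subsection{Statistical Analysis Technique}

Eng and Hanlon (2014) \cite{eng} and You et al.\ (2018) \cite{you} studied finite mixtures of Cox models. Chen, Hu and Zhou (2023)
\cite{chz} introduced the partly labeled two-component version, called the Dual Cox model, and an EM algorithm to fit it. Their
Theorems 1 and 2 assert that, for $k=1,2$,
\begin{equation}\label{eq:claim}
\hat\beta_k\xrightarrow{p}\beta_{0k},\qquad
\sqrt n\,(\hat\beta_k-\beta_{0k})\xrightarrow{d}N\bigl(0,\{\lambda I_{u,k}+(1-\lambda)I_{l,k}\}^{-1}\bigr).
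\end{equation}
Here $\lambda$ is the probability of being labeled, and $I_{l,k}$, $I_{u,k}$ are the Cox information matrices of subgroup $k$ in the
labeled and unlabeled arms. The argument in \cite{chz} takes the asymptotics of one arm from Andersen and Gill (1982) \cite{ag} and those
of the other from \cite{you}.

We prove \eqref{eq:claim} without using any of these results. Apart from elementary probability and calculus, the proof needs the
strong law of large numbers and the continuity theorem for moment generating functions.

The meaning of $\hat\beta$ matters. The proofs in \cite{chz} maximize the complete-data likelihood, which contains the latent subgroup
indicators, and $I_{u,k}$ is defined through those indicators. This is the theorem we prove. The surrounding text of \cite{chz} refers
to the observed-data likelihood and to the EM algorithm. For those estimators \eqref{eq:claim} cannot be proved, because it fails.

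\subsection{Paper Structure And Section Arrangement}

Section~\ref{sec:model} reviews earlier proofs and sets up the model. Section~\ref{sec:theory} contains the whole proof of
\eqref{eq:claim}. Section~\ref{sec:counter}, on which that proof does not depend, gives the counterexamples for observed-data estimators.
Section~\ref{sec:end} concludes.

\section{The Dual Cox Model Theory}\label{sec:model}

\subsection{Literature Review}

With complete data, each subgroup is an ordinary Cox regression \cite{cox72}. The proofs to compare with are therefore those for Cox's
estimator. Their main step is the asymptotic normality of the score, whose terms depend on one another through the risk sets.

\subsubsection{Approximation By Independent Terms}

Tsiatis (1981) \cite{tsiatis} and Bailey (1983) \cite{bailey} approximate the score by a sum of independent variables. The classical
central limit theorem then applies, but the approximation error must first be shown to be $o_p(\sqrt n)$.

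\subsubsection{Martingales And Convexity}

Andersen and Gill (1982) \cite{ag} write the score as a stochastic integral. They use Lenglart's inequality, verify a Lindeberg
condition and apply Rebolledo's central limit theorem. Arjas and Haara (1988) \cite{arjas} work in discrete time, one failure after
another. The simplest earlier proof known to us is that of Hjort and Pollard (1993) \cite{hp}, who obtain consistency and normality
together from convexity. It still uses counting process martingales, their variance processes and martingale limit theory. These papers
allow time-dependent covariates, which the Dual Cox model does not have. Our use of concavity to locate the maximizer comes from
\cite{ag,hp}.

\subsubsection{Likelihood Ratios}

For a full likelihood, a quadratic logarithm with nonrandom curvature forces the score to be normal. This principle belongs to Le Cam's
theory \cite[Chapter 6]{lecam}; see also Sweeting (1980) \cite{sweeting} and Geyer (2013) \cite{geyer}. That a \emph{partial} likelihood
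ratio also has mean one follows from the construction of Cox (1975) \cite{cox75}, and ter Schure et al.\ \cite{schure} use this fact
for sequential testing. Neither idea is ours. What we add is their combination into a complete proof for the Cox score with unbounded
covariates, which we have not seen elsewhere.

\subsection{The Model And The Complete-Data Estimator}

\subsubsection{Motivation}

Let $U_n$ be the normalized score and $I$ the information matrix. At the parameter $\beta_0+v/\sqrt n$, the log partial likelihood ratio
is close to $v\tr U_n-v\tr Iv/2$. The ratio has mean one, so we expect $\E e^{v\tr U_n}\approx e^{v\tr Iv/2}$, which is the moment
generating function of $N(0,I)$. To justify passing to the limit under the expectation, we delete the factors whose risk sets have large
curvature. The mean stays exactly one, and for large $n$ nothing is deleted. This plays the part of the usual stopping argument for
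exponential martingales.

\subsubsection{The Dual Cox Model}

\topic{Assumptions and Notations}

Patient $i$ has covariates $x_i\in\mathbb R^p$, a subgroup $Z_i\in\{1,2\}$, a label indicator $S_i\in\{0,1\}$, a censoring time
$C_i\in[0,1]$ and a failure time $T_i^*$. These records are independent and identically distributed, and $\lambda=P(S=1)\in(0,1)$. We
observe $x_i$, $S_i$, $T_i=\min(T_i^*,C_i)$ and $\delta_i=\one\{T_i^*\le C_i\}$, and also $Z_i$ when $S_i=1$. On $\{Z=k\}$,
\begin{equation}\label{eq:model}
P(T^*>t\mid x,Z,S,C)=\exp\Bigl\{-e^{\beta_{0k}\tr x}\int_0^t h_{0k}(u)\,du\Bigr\},\qquad 0\le t\le1 .
\end{equation}
This includes independent censoring. In \cite{chz} that assumption is worded in terms of $T$ and $\delta$; we read it in the standard
sense, which the likelihood used there requires. Almost surely, no observed failure is tied with another failure or a censoring time.

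\topic{The Estimator}

Let $D_k=\{i\le n:Z_i=k,\ \delta_i=1\}$ and $R_k(t)=\{j\le n:Z_j=k,\ T_j\ge t\}$. After the baseline hazards are profiled out, the
complete-data log-likelihood \cite[Section 2.2.2]{chz} is $l_{n,1}(\beta_1)+l_{n,2}(\beta_2)$ plus terms free of $(\beta_1,\beta_2)$,
where
\begin{equation}\label{eq:pl}
l_{n,k}(\beta)=\sum_{i\in D_k}\Bigl\{\beta\tr x_i-\log\sum_{j\in R_k(T_i)}e^{\beta\tr x_j}\Bigr\}.
\end{equation}
We let $\hat\beta_k$ be the maximizer of $l_{n,k}$ if there is exactly one, and $0$ otherwise.

\section{Theoretical Properties}\label{sec:theory}

Fix $k$ and omit it from the notation where no confusion can arise. Put $V=\one\{Z=k\}$ and $r=e^{\beta_0\tr x}$. We write $|\cdot|$ for
the Euclidean norm of a vector and the operator norm of a matrix, and $x^{\otimes0}=1$, $x^{\otimes1}=x$, $x^{\otimes2}=xx\tr$.

\subsection{Regularity Conditions}\label{sec:cond}

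Define
\[
s^{(m)}(t)=\E\bigl[V\one\{T\ge t\}\,r\,x^{\otimes m}\bigr],\qquad
\Sigma=\frac{s^{(2)}}{s^{(0)}}-\Bigl(\frac{s^{(1)}}{s^{(0)}}\Bigr)^{\otimes2},\qquad
I=I_k=\int_0^1\Sigma(t)s^{(0)}(t)h_0(t)\,dt .
\]
We assume the following.
\begin{enumerate}
\item[R1.] $\int_0^1h_0(t)\,dt<\infty$ and $s^{(0)}(1)>0$.
\item[R2.] $\E\bigl[V|x|^2re^{\varepsilon|x|}\bigr]<\infty$ for some $\varepsilon>0$.
\item[R3.] $I$ is positive definite.
\end{enumerate}
By R2, the variable $F=V(1+|x|^2)re^{\varepsilon|x|}$ is integrable, since it is bounded on $\{|x|\le1\}$. Hence the $s^{(m)}$ are
bounded. So is $\Sigma$, because $s^{(0)}(t)\ge s^{(0)}(1)>0$.

These conditions follow from the hypotheses of \cite{chz}. There, labeling is independent of the rest of the record. The matrices
$I_{l,k}$ and $I_{u,k}$ are given by the formula for $I$, with expectations taken for a patient of the labeled or the unlabeled arm.
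Independence makes both equal to $I_k$, so
\begin{equation}\label{eq:info}
\lambda I_{u,k}+(1-\lambda)I_{l,k}=I_k .
\end{equation}
R1 and R3 are then contained in Conditions A and E of \cite{chz}. R2 follows from Condition C at $t=0$, because
$\sup_{|b|\le\varepsilon}e^{b\tr x}=e^{\varepsilon|x|}$. Independence of the labeling is used only for \eqref{eq:info} and this comparison.

\subsection{Consistency and Asymptotic Normality}

For a nonempty set $R$ of patients, let
\[
\psi_R(b)=\log\frac{\sum_{j\in R}r_je^{b\tr x_j}}{\sum_{j\in R}r_j}.
\]
Its Hessian is the covariance matrix of the $x_j$, $j\in R$, under weights proportional to $r_je^{b\tr x_j}$. Thus $\psi_R$ is convex,
and $l_n$ is concave because
\begin{equation}\label{eq:ratio}
l_n(\beta_0+b)-l_n(\beta_0)=\sum_{i\in D}\bigl\{b\tr x_i-\psi_{R(T_i)}(b)\bigr\}.
\end{equation}

\begin{lemma}[Mean one]\label{lem:one}
For each nonempty $R\subset\{1,\dots,n\}$, let $g_i(R)\ge0$, $i\in R$, be measurable functions of $x_1,\dots,x_n$ such that
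$\sum_{i\in R}r_ig_i(R)=\sum_{i\in R}r_i$. Then
\[
\E\prod_{i\in D}g_i\bigl(R(T_i)\bigr)=1 .
\]
\end{lemma}

This is the known property of partial likelihood mentioned above \cite{cox75,schure}. We include a direct proof.

\begin{proof}
Condition on all the $(x_j,Z_j,S_j,C_j)$. The failure times in the subgroup are then independent, with hazards $r_jh_0$. Consider a
cohort $R$ of subgroup members with $C_j\ge s$, all free of failure at time $s$. We show by induction on the size of $R$ that the product
of the factors arising from its later observed failures has mean one. For the empty cohort this is trivial.

Put $c=\min_{j\in R}C_j$, $\rho=\sum_{j\in R}r_j$ and $G(t)=\exp(-\rho\int_s^th_0)$. The first failure is that of patient $i$ at time
$t\in(s,c]$ with density $r_ih_0(t)G(t)$, and it contributes the factor $g_i(R)$. With the remaining probability $G(c)$, nobody fails by
time $c$ and at least one patient is censored then. In either case the patients still under observation form a smaller cohort, with
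independent failure times and unchanged hazards. By induction their factors have a product of mean one. The mean for $R$ is therefore
\[
\int_s^c\sum_{i\in R}g_i(R)\,r_ih_0(t)G(t)\,dt+G(c)=\int_s^c\rho\,h_0(t)G(t)\,dt+G(c)=1 .
\]
Now take $s=0$ and let $R$ be the whole subgroup.
\end{proof}

The next lemma uses the weighted Glivenko--Cantelli theorem: if the pairs $(\xi_i,T_i)$ are independent and identically distributed and
$\E|\xi|<\infty$, then almost surely
\begin{equation}\label{eq:gc}
\sup_{0\le t\le1}\Bigl|\frac1n\sum_{i=1}^n\xi_i\one\{T_i\ge t\}-\E[\xi\one\{T\ge t\}]\Bigr|\to0,
\end{equation}
and likewise with $>$ in place of $\ge$. The classical proof applies. It suffices to treat scalar $\xi\ge0$. Choose a finite grid whose
open cells each have mass at most $\eta$ under the measure $\E[\xi\one\{T\in\cdot\}]$, apply the strong law to both versions at the grid
points, use monotonicity in $t$, and let $\eta\to0$.

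\begin{lemma}[Curvature]\label{lem:curv}
Under R1 and R2, almost surely and uniformly in $|b|\le n^{-1/4}$ and $t\in[0,1]$,
\[
\nabla^2\psi_{R(t)}(b)\to\Sigma(t),\qquad -n^{-1}\nabla^2l_n(\beta_0+b)\to I .
\]
\end{lemma}

\begin{proof}
Let $s_n^{(m)}(b,t)=n^{-1}\sum_{j\in R(t)}r_je^{b\tr x_j}x_j^{\otimes m}$ for $m=0,1,2$. For $|b|\le\varepsilon$, convexity gives
$|e^{b\tr x}-1|\le e^{|b||x|}-1\le(|b|/\varepsilon)e^{\varepsilon|x|}$. Hence
\[
\bigl|s_n^{(m)}(b,t)-s_n^{(m)}(0,t)\bigr|\le\frac{|b|}{\varepsilon}\cdot\frac1n\sum_{j=1}^nF_j .
\]
By the strong law and \eqref{eq:gc}, $s_n^{(m)}(b,t)\to s^{(m)}(t)$ uniformly on the stated range. The limit $s^{(0)}$ is bounded away
from zero, so all the $R(t)$ are eventually nonempty, and
$\nabla^2\psi_{R(t)}(b)=s_n^{(2)}/s_n^{(0)}-(s_n^{(1)}/s_n^{(0)})^{\otimes2}\to\Sigma(t)$ uniformly. By \eqref{eq:ratio} and the strong
law,
\[
-n^{-1}\nabla^2l_n(\beta_0+b)=\frac1n\sum_{i=1}^nV_i\delta_i\Sigma(T_i)+o(1)\to\E[V\delta\,\Sigma(T)] .
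\]
By \eqref{eq:model}, given $(x,Z,S,C)$ with $Z=k$, an observed failure occurs at $t$ with density $r\,h_0(t)P(T\ge t\mid x,Z,S,C)$. So
the last expectation equals $I$.
\end{proof}

The two lemmas together give the limit law of the score.

\begin{lemma}[Score]\label{lem:score}
Let $U_n=n^{-1/2}\nabla l_n(\beta_0)$. Under R1 and R2, $U_n\xrightarrow{d}N(0,I)$, and $n^{-1/4}U_n\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $K=1+\sup_t|\Sigma(t)|$. Call a nonempty set $R$ \emph{good} if $|\nabla^2\psi_R(b)|\le K$ for all $|b|\le n^{-1/4}$. For given $R$
and $n$, this depends only on the covariates. Let $D'$ be the set of $i\in D$ for which $R(T_i)$ is good. Fix $v\in\mathbb R^p$, put
$b=v/\sqrt n$, and define
\[
W_n=\frac1{\sqrt n}\sum_{i\in D'}\bigl\{x_i-\nabla\psi_{R(T_i)}(0)\bigr\},\qquad
q_n(v)=\sum_{i\in D'}\bigl\{\psi_{R(T_i)}(b)-b\tr\nabla\psi_{R(T_i)}(0)\bigr\}.
\]
By Lemma~\ref{lem:curv}, almost surely $D'=D$ for all large $n$. Then $W_n=U_n$, and Taylor's formula gives $q_n(v)\to v\tr Iv/2$. It
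suffices to prove both assertions for $W_n$.

Apply Lemma~\ref{lem:one} with $g_i(R)=\exp\{b\tr x_i-\psi_R(b)\}$ for good $R$, and $g_i(R)=1$ otherwise. The result is
\begin{equation}\label{eq:key}
\E\exp\{v\tr W_n-q_n(v)\}=1 .
\end{equation}
If $n\ge|v|^4$, each of the at most $n$ terms of $q_n(v)$ lies in $[0,K|v|^2/(2n)]$. Thus $0\le q_n(v)\le K|v|^2/2$, and \eqref{eq:key}
yields
\begin{equation}\label{eq:bound}
\E e^{v\tr W_n}\le e^{K|v|^2/2}.
\end{equation}
Use \eqref{eq:key}, the Cauchy--Schwarz inequality, and \eqref{eq:bound} at $2v$. For $n\ge16|v|^4$,
\[
\bigl|e^{-v\tr Iv/2}\,\E e^{v\tr W_n}-1\bigr|
=\Bigl|\E\Bigl[e^{v\tr W_n}\bigl(e^{-v\tr Iv/2}-e^{-q_n(v)}\bigr)\Bigr]\Bigr|
\le e^{K|v|^2}\bigl\|e^{-v\tr Iv/2}-e^{-q_n(v)}\bigr\|_{L^2}.
\]
The right side tends to zero by bounded convergence. So $\E e^{v\tr W_n}\to e^{v\tr Iv/2}$ for every $v$. Convergence of moment
generating functions on a neighborhood of zero to that of a given law implies convergence to that law \cite{curtiss}. Applied to each
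$v\tr W_n$, this gives $W_n\xrightarrow{d}N(0,I)$ by the Cram\'er--Wold device.

Finally, Markov's inequality and \eqref{eq:bound} show that each coordinate of $W_n$ exceeds $\eta n^{1/4}$ in absolute value with
probability at most $2e^{K/2-\eta n^{1/4}}$. This is summable for every $\eta>0$, so $n^{-1/4}W_n\to0$ almost surely.
\end{proof}

\begin{theorem}[Consistency]\label{thm:cons}
Under R1--R3, almost surely for all large $n$, the function $l_{n,k}$ has a unique maximizer and
$|\hat\beta_k-\beta_{0k}|<n^{-1/4}$.
\end{theorem}

\begin{proof}
Let $2c>0$ be the smallest eigenvalue of $I$. By Lemma~\ref{lem:curv}, for large $n$ all eigenvalues of
$-n^{-1}\nabla^2l_n(\beta_0+b)$ are at least $c$ on the ball $|b|\le n^{-1/4}$. On the boundary of this ball, Taylor's formula gives
\[
l_n(\beta_0+b)-l_n(\beta_0)\le\sqrt n\,\bigl(n^{-1/4}|U_n|-c/2\bigr),
\]
which is eventually negative by Lemma~\ref{lem:score}. The maximum over the ball is then attained at an interior point. It is a global
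maximum because $l_n$ is concave, and it is the only one because $l_n$ is strictly concave near it.
\end{proof}

\begin{theorem}[Asymptotic Normality]\label{thm:norm}
Under R1--R3, $\sqrt n\,(\hat\beta_k-\beta_{0k})\xrightarrow{d}N(0,I_k^{-1})$. In particular, the complete-data estimator satisfies
\eqref{eq:claim} under the hypotheses of \cite{chz}.
\end{theorem}

\begin{proof}
For large $n$ we have $\nabla l_n(\hat\beta)=0$, that is,
\[
U_n=J_n\sqrt n\,(\hat\beta-\beta_0),\qquad J_n=-\frac1n\int_0^1\nabla^2l_n\bigl(\beta_0+u(\hat\beta-\beta_0)\bigr)\,du .
\]
By Theorem~\ref{thm:cons} and Lemma~\ref{lem:curv}, $J_n\to I$ almost surely. Lemma~\ref{lem:score} and Slutsky's theorem give the limit
law, and \eqref{eq:info} puts it in the form \eqref{eq:claim}.
\end{proof}

\section{Counterexamples For Observed-Data Estimators}\label{sec:counter}

\subsection{Data Generation}

Fix any $\lambda\in(0,1)$. Let $x$, $Z$ and $S$ be independent, with $x$ uniform on $\{-1,1\}$, $Z$ uniform on $\{1,2\}$ and
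$P(S=1)=\lambda$. Take
\[
C=1,\qquad h_{01}=h_{02}=1,\qquad \beta_{01}=\theta,\qquad \beta_{02}=0,
\]
and call the resulting law $P_\theta$. The covariate is bounded. In each subgroup and each arm, both of its values remain at risk up to
time $1$ with positive probability. Hence Conditions A--E of \cite{chz} hold for every $\theta$.

\subsection{Failure of Consistency}

In \cite[Section 2.2.2]{chz}, the $k$-th cumulative baseline hazard is fitted as a step function $A_k$ with jumps $a_{ki}\ge0$ at the
observed failure times $T_i$. With mixing probabilities $\pi_1+\pi_2=1$, the observed-data likelihood is
\[
L_n=\prod_{i:S_i=1}\pi_{Z_i}f_{Z_ii}\prod_{i:S_i=0}(\pi_1f_{1i}+\pi_2f_{2i}),\qquad
f_{ki}=(a_{ki}e^{\beta_kx_i})^{\delta_i}\exp\{-e^{\beta_kx_i}A_k(T_i)\}.
\]
The separate jumps allow the fit to assign each unlabeled failure to whichever subgroup suits it. Such assignment is a known source of
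bias in classification likelihoods \cite{bryant}.

\begin{proposition}\label{prop:incons}
Under $P_0$ there is $\eta>0$ such that, almost surely for all large $n$, no maximizer of $L_n$ has $\max_k|\beta_k|\le\eta$.
\end{proposition}

\begin{proof}
Let $d$ be the number of observed failures. Put $M_n=n^{-1}\log(n^dL_n)$ and $\gamma=-e^{-1}(1+\lambda\log2)$.

\emph{An upper bound near the true value.} First let $\beta_1=\beta_2=0$. Put $p_i=\pi_1f_{1i}+\pi_2f_{2i}$ for each failure $i$, and
$w_k=\pi_ke^{-A_k(1)}$. Since $a\le e^a-1$, a failure has $f_{ki}\le e^{-A_k(T_i-)}-e^{-A_k(T_i)}$. These bounds telescope, so
$\sum_ip_i+w_1+w_2\le1$. Let $N=n-d$, and let $N_k$ count the censored labeled patients of subgroup $k$. Multinomial likelihoods are
maximized at the empirical frequencies, so
\[
L_n\le\Bigl(\prod_{i:\delta_i=1}p_i\Bigr)(w_1+w_2)^N\prod_{k=1}^2\Bigl(\frac{w_k}{w_1+w_2}\Bigr)^{N_k}
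\le n^{-d}\Bigl(\frac Nn\Bigr)^N\prod_{k=1}^2\Bigl(\frac{N_k}{N_1+N_2}\Bigr)^{N_k}.
\]
Almost surely $N/n\to e^{-1}$ and $N_k/n\to\lambda e^{-1}/2$. Thus $M_n\le\gamma+o(1)$, uniformly in $\pi$ and the jumps. If instead
$\max_k|\beta_k|\le\eta$, then $f_{ki}(\beta,a)\le e^{2\eta}f_{ki}(0,e^{-\eta}a)$. Uniformly over all such parameters, therefore,
\begin{equation}\label{eq:upper}
M_n\le\gamma+2\eta+o(1).
\end{equation}

\emph{A better value elsewhere.} Take $\pi_1=\pi_2=1/2$ and $(\beta_1,\beta_2)=(b,-b)$. For a labeled patient set $\kappa_i=Z_i$. For an
unlabeled one set $\kappa_i=1$ if $x_i=1$, and $\kappa_i=2$ otherwise. At the failures choose
$a_{ki}=2n^{-1}e^{T_i}\one\{\kappa_i=k\}$. Under $P_0$, the pair $(T,\delta)$ is independent of $(x,Z,S)$ and $\kappa$ is uniform on
$\{1,2\}$. So \eqref{eq:gc} gives $A_k(t)\to\int_0^te^ue^{-u}\,du=t$ uniformly, almost surely.

The variable $y_i=\beta_{\kappa_i}x_i$ equals $b$ for unlabeled patients, and equals $\pm b$ with equal probability for labeled ones. A
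failure contributes the factor $n^{-1}\exp\{T_i+y_i-e^{y_i}A_{\kappa_i}(T_i)\}$ to $L_n$. By the strong law, $M_n\to\Gamma(b)$, where
\begin{align*}
\Gamma(b)={}&(1-\lambda)\,\E[\delta(T+b-Te^b)]+\lambda(1-\cosh b)\,\E[\delta T]\\
&+(1-\lambda)e^{-1}\log\frac{\exp(-e^b)+\exp(-e^{-b})}2-\lambda e^{-1}(\log2+\cosh b).
\end{align*}
The first line comes from the failures and the second from the censored patients. We have $\Gamma(0)=\gamma$. The last three terms are
even in $b$, so
\[
\Gamma'(0)=(1-\lambda)\,\E[\delta(1-T)]=(1-\lambda)e^{-1}>0 .
\]
Choose $b$ with $\Gamma(b)>\gamma$, put $\eta=\{\Gamma(b)-\gamma\}/3$, and compare with \eqref{eq:upper}.
\end{proof}

\subsection{Failure of the Limit Law}

An EM algorithm may stop at a local maximum, to which Proposition~\ref{prop:incons} does not apply. The next result covers every choice
of initial values and stopping rule. It is an instance of the loss of information caused by missing data \cite{louis}. Write
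$I_1(\theta)$ for $I_1$ under $P_\theta$.

\begin{proposition}\label{prop:bound}
No sequence of estimators $\tilde\beta_1$ based on the observed data, randomized or not, satisfies
$\sqrt n\,(\tilde\beta_1-\theta)\xrightarrow{d}N(0,1/I_1(\theta))$ under $P_\theta$ for all $\theta$ in a neighborhood of $0$.
\end{proposition}

\begin{proof}
We use the classical theorem on superefficiency, in the following form \cite[Lemma 7.6 and Theorem 8.9]{vdv}. Suppose that the square
root of the density of one observation is continuously differentiable in $\theta$ on an open interval, and that the Fisher information
$i(\theta)$ is finite, positive and continuous there. If an estimator based on independent observations satisfies
$\sqrt n\,(\tilde\theta-\theta)\xrightarrow{d}N(0,\sigma^2(\theta))$ for every $\theta$ in the interval, then
$\sigma^2(\theta)\ge1/i(\theta)$ for Lebesgue almost every such $\theta$. Randomization is covered by attaching an independent uniform
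variable to each observation, which does not change $i(\theta)$.

Let $f_\theta=\exp(\delta\theta x-Te^{\theta x})$. Up to constant factors, the density of one observation is $f_\theta$ for a labeled
patient of subgroup 1, $f_0$ for a labeled patient of subgroup 2, and $(f_\theta+f_0)/2$ for an unlabeled patient. These functions are
positive and jointly smooth in $(\theta,T)$, and $T\in[0,1]$. So the differentiability condition holds and $i$ is finite and continuous.

At $\theta=0$ the score is $\omega x(\delta-T)$, where $\omega=\one\{Z=1\}$ if $S=1$ and $\omega=1/2$ if $S=0$. Since
$\E(\delta-T)^2=1-e^{-1}$ and $\E\omega^2=(1+\lambda)/4$,
\[
0<i(0)=\frac{1+\lambda}4(1-e^{-1})<\frac12(1-e^{-1})=\int_0^1\tfrac12e^{-t}\,dt=I_1(0).
\]
The function $I_1$ is also continuous. Hence $1/I_1(\theta)<1/i(\theta)<\infty$ on an interval around $0$, and the asserted limit law
would contradict the quoted theorem.
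\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

\subsection{Conclusion}

The complete-data estimator in the Dual Cox model is strongly consistent and asymptotically normal, with the covariance stated in
\cite{chz} and under conditions implied by those assumed there. Earlier proofs for the Cox model establish convergence of the curvature,
and then need a separate limit theorem for the score. Here the second step follows from the first through the identity \eqref{eq:key} and
one application of the Cauchy--Schwarz inequality.

\subsection{Discussion}

The complete-data estimator uses the subgroups of the control patients, so it is a benchmark and cannot be computed in a trial.
Propositions~\ref{prop:incons} and \ref{prop:bound} show that no other proof could remove this restriction from \eqref{eq:claim}.

One computable estimator is covered by our argument. Section~\ref{sec:theory} applies unchanged when the subgroup is restricted to its
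labeled members, that is, with $V=S\,\one\{Z=k\}$. Under the hypotheses of \cite{chz}, the Cox estimator from the labeled arm is
therefore strongly consistent and asymptotically normal, with covariance $(\lambda I_k)^{-1}$. We have not addressed how best to use the
control arm to improve on it.

\begin{thebibliography}{99}

\bibitem{eng}
Kevin H. Eng and Bret M. Hanlon.
Discrete mixture modeling to address genetic heterogeneity in time-to-event regression.
\emph{Bioinformatics}, 30(12):1690--1697, 2014.

\bibitem{you}
Na You, Shun He, Xueqin Wang, Junxian Zhu, and Heping Zhang.
Subtype classification and heterogeneous prognosis model construction in precision medicine.
\emph{Biometrics}, 74(3):814--822, 2018.

\bibitem{chz}
Powei Chen, Siying Hu, and Haojin Zhou.
A Dual Cox model theory and its applications in oncology.
arXiv:2308.04158, 2023.

\bibitem{ag}
Per Kragh Andersen and Richard D. Gill.
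Cox's regression model for counting processes: a large sample study.
\emph{The Annals of Statistics}, 10(4):1100--1120, 1982.

\bibitem{cox72}
D. R. Cox.
Regression models and life-tables.
\emph{Journal of the Royal Statistical Society, Series B}, 34(2):187--202, 1972.

\bibitem{tsiatis}
Anastasios A. Tsiatis.
A large sample study of Cox's regression model.
\emph{The Annals of Statistics}, 9(1):93--108, 1981.

\bibitem{bailey}
Kent R. Bailey.
The asymptotic joint distribution of regression and survival parameter estimates in the Cox regression model.
\emph{The Annals of Statistics}, 11(1):39--48, 1983.

\bibitem{arjas}
E. Arjas and P. Haara.
A note on the asymptotic normality in the Cox regression model.
\emph{The Annals of Statistics}, 16(3):1133--1140, 1988.

\bibitem{hp}
Nils Lid Hjort and David Pollard.
Asymptotics for minimisers of convex processes.
Research report, 1993; arXiv:1107.3806.

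\bibitem{lecam}
Lucien Le Cam and Grace Lo Yang.
\emph{Asymptotics in Statistics: Some Basic Concepts}, second edition.
Springer, 2000.

\bibitem{sweeting}
T. J. Sweeting.
Uniform asymptotic normality of the maximum likelihood estimator.
\emph{The Annals of Statistics}, 8(6):1375--1381, 1980.

\bibitem{geyer}
Charles J. Geyer.
Asymptotics of maximum likelihood without the LLN or CLT or sample size going to infinity.
\emph{IMS Collections}, 10:1--24, 2013.

\bibitem{cox75}
D. R. Cox.
Partial likelihood.
\emph{Biometrika}, 62(2):269--276, 1975.

\bibitem{schure}
Judith ter Schure, Muriel F. P\'erez-Ortiz, Alexander Ly, and Peter D. Gr\"unwald.
The anytime-valid logrank test: error control under continuous monitoring with unlimited horizon.
arXiv:2011.06931.

\bibitem{curtiss}
J. H. Curtiss.
A note on the theory of moment generating functions.
\emph{The Annals of Mathematical Statistics}, 13(4):430--433, 1942.

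\bibitem{bryant}
Peter Bryant and John A. Williamson.
Asymptotic behaviour of classification maximum likelihood estimates.
\emph{Biometrika}, 65(2):273--281, 1978.

\bibitem{louis}
Thomas A. Louis.
Finding the observed information matrix when using the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B}, 44(2):226--233, 1982.

\bibitem{vdv}
A. W. van der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
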